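# Selling Independent Goods with Menus of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many options a seller must list to earn a $1-\varepsilon$ fraction of the optimal revenue from an additive buyer with independent, possibly unbounded values for $d$ goods. For every fixed $d\ge2$, the answer is $\Theta(\varepsilon^{-d})$. Previous work left this number between $\Omega(\varepsilon^{-1/4})$ and $\varepsilon^{-O(d)}$. For the upper bound, we treat buyers as demonstrators with different linear rewards and replace an optimal menu by the convex hull of a few demonstrated choices. The lower bound holds even for *identically distributed* goods with values in $[1/2,1]$. It uses an oscillating density from which a large menu can extract additional revenue, while a small menu cannot. This settles, for product and i.i.d. distributions, a question of Gonczarowski (2018).

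## 1 Introduction

A single good is sold optimally at a posted price (Myerson, 1981). However, already for two independent goods, an optimal mechanism can require infinitely many lotteries (Daskalakis et al., 2013). Babaioff et al. (2017) showed that a finite menu, whose size does not depend on the distributions, always recovers a $1-\varepsilon$ fraction of the revenue. They asked how large this menu must be, and proved an upper bound of $(\log d/\varepsilon)^{O(d)}$.

For instance, consider two i.i.d. goods with values in $[0,1]$. Here $O(\varepsilon^{-4})$ options suffice (Hart and Nisan, 2013), and $\Omega(\varepsilon^{-1/4})$ can be necessary (Gonczarowski, 2018). The latter paper poses the tight bound as an open problem, explicitly including product and i.i.d. distributions. Independence makes lower bounds difficult. At resolution $\varepsilon$ there are about $\varepsilon^{-d}$ buyer types, but a product distribution has only about $d/\varepsilon$ parameters with which to control them.

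Our starting point comes from safe reinforcement learning. Lindner et al. (2024) replace a complicated feasible set by the convex hull of choices made under different rewards. The hull is always safe, so only its regret needs analysis. A menu is such a feasible set, and buyers are such demonstrators.

**Contributions.** For every fixed $d\ge2$: (1) we turn the safety and regret of a hull of demonstrations into a revenue guarantee (Section 4.1); (2) we prove that $O(\varepsilon^{-d})$ options suffice for arbitrary independent goods, without logarithmic factors or boundedness assumptions (Sections 4.2 and 4.3); and (3) we prove that $\Omega(\varepsilon^{-d})$ options are necessary for i.i.d. goods (Section 6). The third result is the main technical contribution. Appendix A contains all proofs.

## 2 Background

**Mechanisms.** An *option* $(q,p)\in[0,1]^d\times\mathbb R_+$ allocates good $j$ with probability $q_j$ and costs $p$. A buyer of *type* $x\in\mathbb R_+^d$ gets utility $q\cdot x-p$ from it. A *mechanism* on a Borel set $\Omega\subseteq\mathbb R^d_+$ is a Borel map $x\mapsto(q(x),p(x))$ with
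$$u(x):=q(x)\cdot x-p(x)\ \ge\ \max\{0,\ q(x')\cdot x-p(x')\}\qquad(x,x'\in\Omega).$$
Thus $u$ is a supremum of affine functions with slopes in $[0,1]^d$, and
$$x'\cdot(q(x)-q(x'))\ \le\ p(x)-p(x')\ \le\ x\cdot(q(x)-q(x')).\tag{1}$$

**Menus.** A *menu* is a closed set of options containing $(0,0)$. Its *size* is the number of other options. A buyer picks a best option and breaks ties towards higher prices. This defines a mechanism on $\mathbb R^d_+$. Conversely, the closure of the range of a mechanism on $\Omega$, together with $(0,0)$, is a menu under which each type in $\Omega$ pays at least as much. For a random type $X$, let $\mathrm{Rev}(X)$ be the supremum of the expected payment over all menus. Let $\mathrm{Rev}_N(X)$ be the supremum over menus of size at most $N$.

**Learning constraints from demonstrations.** Lindner et al. (2024) observe feasible points of an unknown convex set, chosen under different rewards, and take their convex hull as a *safe set*. The *regret* for a new reward is the loss from optimizing over the hull instead of the true set. They bound the number of demonstrations needed in terms of the number of vertices of the true set.

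## 3 Problem Setup and the Hazard Condition

We first state the problem and its solution. We then explain why a standard class of distributions cannot provide the lower bound.

### 3.1 Problem Setup

Fix $d\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$. Following Babaioff et al. (2017), let $\mathsf N(d,\varepsilon)$ be the least $N$ such that
$$\mathrm{Rev}_N(X)\ge(1-\varepsilon)\,\mathrm{Rev}(X)$$
for every $X$ with independent coordinates and $0<\mathrm{Rev}(X)<\infty$. As they note, one option suffices when the revenue is zero or infinite.

**Theorem 1 (Menu size for independent goods).** *For every $d\ge2$ and all sufficiently small $\varepsilon>0$,*
$$c\,\varepsilon^{-d}\le\mathsf N(d,\varepsilon)\le C\varepsilon^{-d}.$$
*The same bounds hold for additive loss $\varepsilon$ with independent values in $[0,1]$. Both statements remain true if the goods are required to be i.i.d. with a smooth positive density on $[0,1]$.*

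The deterministic communication complexity of a mechanism is the logarithm of its menu size (Babaioff et al., 2017). Hence the communication needed is $d\log_2(1/\varepsilon)+O_d(1)$ bits.

### 3.2 Limitations of the Hazard Condition

A differentiable density $f$ on $[0,1]^d$ satisfies the *hazard condition* of McAfee and McMillan (1988) if $(d+1)f+x\cdot\nabla f\ge0$. For two goods under this condition, Gonczarowski (2018) proved that $O(\varepsilon^{-2})$ options suffice. Such distributions are in fact much easier.

**Proposition 1 (The hazard condition gives small menus).** *If $d=2$ and the density of $X$ satisfies the hazard condition, then a menu of size $O(1/\varepsilon)$ earns at least $\mathrm{Rev}(X)-\varepsilon$.*

Our hard instances therefore violate the condition. They start from a density that satisfies it with equality, and add atoms and oscillations.

## 4 Convex Menu Compression

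We compress a nearly optimal mechanism in three steps:

1. Move very large types onto the coordinate axes, and simplify the mechanism there.
2. Split the remaining types into cells, and record one demonstration per cell.
3. Offer the demonstrated options at a small discount.

We analyze these steps in reverse order.

### 4.1 Constructing a Safe Menu

Fix a mechanism $(q,p)$ on $\Omega$. Call an option *safe* if it gives no type $x\in\Omega$ more than $u(x)$. Safe options form a closed convex set. For a set of demonstrators $\mathcal D\subseteq\Omega$, let
$$\mathcal S=\overline{\mathrm{conv}}\big(\{(0,0)\}\cup\{(q(x'),p(x')):x'\in\mathcal D\}\big),\qquad \mathcal R(x,\mathcal S)=u(x)-\sup_{(\hat q,\hat p)\in\mathcal S}(\hat q\cdot x-\hat p).$$
Utilities are linear, so it suffices to list the points that generate $\mathcal S$. Let $\mathcal M_\delta(\mathcal D)$ be the smallest menu containing all options $(q(x'),(1-\delta)p(x'))$ with $x'\in\mathcal D$.

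**Lemma 1 (Safety and low regret preserve revenue).** *Every option in $\mathcal S$ is safe. Let $x\in\Omega$, $x'\in\mathcal D$ and $v=q(x)-q(x')$. Then $0\le\mathcal R(x,\mathcal S)\le v\cdot(x-x')$. Moreover, for $\delta\in(0,1)$, any buyer $\hat x\in\mathbb R_+^d$ facing $\mathcal M_\delta(\mathcal D)$ pays at least*
$$(1-\delta)p(x)-|v\cdot x|-\frac{v\cdot(x-x')+\|x-\hat x\|_1}{\delta}.$$

Safety ensures that no buyer finds a new bargain. The discount keeps a buyer with small regret from switching to a much cheaper option.

### 4.2 Choosing the Demonstrations

An optimal menu can have infinitely many extreme points, so counting vertices does not bound the regret. Instead, we group buyers by a weighted sum of their type and their allocation.

**Lemma 2 (Cells with quadratic regret).** *Let $t_1,\dots,t_d,\eta>0$. Any Borel subset of $\Omega\cap\prod_j[0,t_j]$ can be split into at most $\prod_j(1+2\sqrt{t_j}/\eta)$ Borel cells such that any $x,x'$ in one cell satisfy, with $v=q(x)-q(x')$,*
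$$v\cdot(x-x')\le d\eta^2/4,\qquad |v\cdot x|\le d\eta\max_j\sqrt{t_j}.$$

### 4.3 Handling Unbounded Values

Independence makes it unlikely that two values are large together. Let $\varepsilon\in(0,1/2)$, and let $H$ be the power of two in $[\varepsilon^{-3},2\varepsilon^{-3})$. Put $\tilde X=X$ if $X\in[0,H]^d$. Otherwise put $\tilde X=X_je_j$, where $j$ is the first index of a largest coordinate.

**Lemma 3 (Simple tails).** *Suppose $X$ has independent coordinates and $\mathrm{Rev}(X)=1$. Then $\mathbb E\|X-\tilde X\|_1\le C\varepsilon^2$. On the union of $[0,H]^d$ and the nonnegative axes, there is a mechanism with $\mathbb E\,p(\tilde X)\ge1-C\varepsilon$ that uses at most $C/\varepsilon$ options for types outside $[0,H]^d$.*

We split $[0,H]^d$ into dyadic boxes and apply Lemma 2 to each. Choosing $\eta$ according to the *two* largest scales of a box avoids all logarithmic losses.

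**Theorem 2 (Upper bound).** *For $\varepsilon\in(0,1/2)$, we have $\mathsf N(d,\varepsilon)\le C\varepsilon^{-d}$.*

## 5 Related Work

**Menu size.** Hart and Nisan (2013) introduced menu size. They showed that no finite menu guarantees a positive fraction of the revenue for unbounded correlated goods, so independence is essential in Theorem 2. The closest results are those of Babaioff et al. (2017) and Gonczarowski (2018) quoted above. The former also prove $\mathsf N(d,1/d)\ge2^{\Omega(d)}$, and Kothari et al. (2019) study symmetric menus for many goods. In contrast, we fix $d$ and determine the dependence on $\varepsilon$.

**Discounting and tails.** Discounting prices to absorb small errors is a standard device (Hart and Nisan, 2013; Dughmi et al., 2014). The case $x=x'$ of Lemma 1 is the continuity argument of Hart and Nisan (2025). Lemma 3 follows the strategy of Babaioff et al. (2017), who reduce the expensive part of a menu to single-good problems.

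**Convex approximation.** The view of a hull of demonstrations as a safe set is due to Lindner et al. (2024). The map in Lemma 2 is a rescaled form of the parametrization of Minty (1962). The same idea underlies the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975). Ai et al. (2026) use a Lipschitz parametrization of a monotone response map to learn contracts.

**Tools for the lower bound.** Integrating the revenue by parts is classical (McAfee and McMillan, 1988; Daskalakis et al., 2013). Wang and Tang (2014) study two goods on both sides of the critical power law that we use. Our treatment of curved regions adapts Aleksandrov's maximum principle (see Gutiérrez, 2001).

## 6 Hard Instances

**Theorem 3 (Lower bound, i.i.d. goods).** *For every $d\ge2$ and all sufficiently small $\varepsilon$, there is an $X$ with i.i.d. coordinates in $[1/2,1]$ such that $\mathrm{Rev}_N(X)<\mathrm{Rev}(X)-\varepsilon$ for all $N\le c\,\varepsilon^{-d}$.*

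The construction has three ingredients. Under the density $x^{-1-1/d}$, revenue depends only on the mechanism at the boundary of $B=[1/2,1]^d$. Two atoms then force every good mechanism to be close to selling the grand bundle. Finally, an oscillation rewards mechanisms that bend in all directions at a small scale.

### 6.1 The Distribution

The parameters $A,r,M,w,L,K,n$ will be fixed in this order, and only $n$ will depend on $\varepsilon$. In this section and its proofs, constants hidden in $O(\cdot)$ may depend on $d,A,r,w$, but on nothing else.

Let $I$ be the interval of length $1/(64d^2)$ centered at $1-1/(2d)$. Split it into $n$ intervals of length $h$, and put $\lambda=h/L$. For $x\in I$, let $\tau(x)\in[0,1)$ be the relative position of $x$ in its interval. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1/2$. For a phase $\varphi\in\{0,\pi/d\}$, define
$$Z=\zeta\circ\tau,\qquad\theta(x)=x/\lambda+A\,\tau(x)^2+\varphi,\qquad\Xi=-\lambda^2Z\cos\theta,\qquad g=\Xi'',$$
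with $Z=\Xi=0$ outside $I$. The function $\Xi$ is smooth, and
$$\Xi'=\lambda Z\sin\theta+O(\lambda/L),\qquad g=Z\cos\theta+O(1/L).\tag{2}$$
We take $L$ large enough that $|g|\le1$. Each value has the law obtained by normalizing
$$\nu=\alpha\,\delta_{1/2}+\beta\,\delta_1+\big(x^{-1-1/d}+g(x)\big)\mathbf 1_{(1/2,1)}\,dx,\qquad\beta=d(1+\gamma),$$
where $\alpha,\gamma\in(0,1]$ are chosen below. The density lies in $[0,4]$, and the total mass is at most $2d+3$.

Write $y_j=1-x_j$ and $Y=\sum_jy_j$. For $s\in[0,1]^d$, put
$$u_*=(\tfrac12-Y)_+,\qquad u_s=\max\Big\{0,\ \max_j\big[\tfrac12-Y-(1-s_j)(\tfrac12-y_j)\big]\Big\}.$$
The function $u_*$ is the utility from a grand bundle. Let $\bar u$ be $u_s$ for $s=(1-w)\mathbf 1$.

Call a function on $B$ *admissible* if it extends to a convex function on $\mathbb R^d$ with all subgradients in $[0,1]^d$. Utilities of mechanisms are admissible. Let $\Pi=\int p\,d\nu^{\otimes d}$ be the unnormalized revenue of a mechanism, and put
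$$G(u)=\sum_j\iint\big(x_j\partial_ju-u/d\big)\,g(x_j)\,dx_j\,d\nu^{\otimes(d-1)}(x_{-j}).$$

**Lemma 4 (Good mechanisms nearly bundle).** *There is $\gamma\in(0,1]$, depending only on $d$, with the following property. If $w\in(0,1)$ and $0<M\lambda\le\gamma$, then one can choose $\alpha\in(0,1]$ and $\Pi_0\in\mathbb R$ such that:*

*(a) For each mechanism on $B$ there is $\Delta\ge0$ with $|u-u_*|\le\Delta$ on $B$ and*
$$\Pi\le\Pi_0+M\lambda(dw-\Delta)+G(u).$$

*(b) Each admissible $u\ge\bar u$ with $u=\bar u$ on $\partial B$ is the utility of a mechanism with $\Pi\ge\Pi_0+G(u)$. It satisfies $|u-u_*|\le dw$ on $B$.*

Near the grand bundle, only the oscillation in direction $\mathbf 1$ matters. Define
$$\Theta=\sum_k\theta(x_k),\qquad\Phi=\sin\Theta\prod_kZ(x_k),\qquad T(u)=-2^{1-d}\sum_j\langle u_{jj},x_j\Phi\rangle.$$
Here $u_{jj}$ is a distributional second derivative. It is a nonnegative measure when $u$ is convex.

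**Lemma 5 (One oscillation survives).** *Let $0<r\le1/(4d)$. If $u$ is admissible and $|u-u_*|\le\Delta$ on $B$, then*
$$|G(u)/\lambda-T(u)|\le Cr+C\Delta/r+O(1/L).$$

### 6.2 Small Menus

The term $A\tau^2$ makes $\Phi$ nearly cancel along every straight line. The utility of a small menu has, at most of its curvature, a direction in which it is nearly affine. Such a utility cannot correlate with $\Phi$.

**Lemma 6 (Small menus gain little).** *If $u$ is the utility of a menu of size $N$, then for every $K\ge2$,*
$$|T(u)|\le\frac C{\sqrt A}+\frac{C_{A,L}}K+C_K\big(h(N+1)^{1/d}\big)^{1-1/d}.$$
*The constants depend only on $d$ and their subscripts.*

### 6.3 Large Menus

We spread the crease of $\bar u$ over a thin slab on which the utility is strongly convex. This leaves room to add a multiple of $\Phi$.

**Lemma 7 (A large menu gains a constant).** *There are $c_0,w_0>0$, depending only on $d$, such that the following holds. For any $A\ge1$, $0<w\le w_0$ and all sufficiently large $L$ and $n$, there are a phase $\varphi$ and a function $u$ as in Lemma 4(b) with $T(u)\ge c_0$.*

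The constant $c_0$ does not shrink with $w$. We can therefore make all error terms small while keeping a revenue advantage of order $\lambda$.

## 7 Conclusion

We showed that $\Theta(\varepsilon^{-d})$ options are necessary and sufficient for selling $d\ge2$ independent goods. Once the tails are simplified, discounting a hull of demonstrations gives menus of the optimal worst-case order.

The main limitations are that our constants are not optimized in $d$ and that the hard distribution depends on $\varepsilon$. The bound of Gonczarowski (2018) holds for a single distribution. The worst possible rate for a single distribution remains open.

# Appendix

## A Proofs of Theoretical Results

### A.1 Safety and Regret

**Proof of Lemma 1.** The generating points of $\mathcal S$ are safe, and safety is an intersection of closed half-spaces. Hence all of $\mathcal S$ is safe and $\mathcal R\ge0$. Write $(q',p')$ for the option of $x'$. By (1),
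$$u(x)-(q'\cdot x-p')=v\cdot x-(p(x)-p')\le v\cdot(x-x'),$$
which bounds the regret.

Suppose $\hat x$ chooses $(\hat q,(1-\delta)\hat p)$. It weakly prefers this to $(q',(1-\delta)p')$, and $(\hat q,\hat p)$ is safe. Since $\|q'-\hat q\|_\infty\le1$,
$$\delta(\hat p-p')\ge(q'\cdot\hat x-p')-(\hat q\cdot\hat x-\hat p)\ge(q'\cdot x-p')-u(x)-\|x-\hat x\|_1.$$
Combine the two displays with $p'\ge p(x)-|v\cdot x|$, which follows from (1). ∎

**Proof of Lemma 2.** Put $z_j=x_j/\sqrt{t_j}+\sqrt{t_j}\,q_j(x)\in[0,2\sqrt{t_j}]$, and group types by the integers $\lfloor z_j/\eta\rfloor$. For $x,x'$ in one cell, let $a_j=(x_j-x_j')/\sqrt{t_j}$ and $b_j=\sqrt{t_j}\,v_j$. Then $|a+b|^2\le d\eta^2$, and $a\cdot b=v\cdot(x-x')\ge0$ by (1). Hence $a\cdot b\le d\eta^2/4$ and $|b|\le\sqrt d\,\eta$. Finally, $|v\cdot x|\le\sum_j\sqrt{t_j}\,|b_j|\le d\eta\max_j\sqrt{t_j}$. ∎

**Proof of Proposition 1.** Under the hazard condition with $d=2$, some optimal mechanism has every allocation on the boundary of $[0,1]^2$ (Pavlov, 2011; see Gonczarowski, 2018, Theorem 6). Assign each type to a side of the square containing its allocation. Let $i$ be the coordinate that varies along that side. Group types by their side and by $\lfloor(x_i+q_i(x))/\varepsilon\rfloor$. This gives at most $4(1+2/\varepsilon)$ cells.

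Within a cell, only $v_i$ can be nonzero, and $v_i(x_i-x_i')\ge0$. Thus $|v\cdot x|\le\varepsilon$ and $v\cdot(x-x')\le\varepsilon^2/4$. Keep one demonstration per cell. By Lemma 1 with $\delta=\varepsilon$, the loss is at most $4\varepsilon$. Now rescale $\varepsilon$. ∎

### A.2 The Upper Bound

**Proof of Lemma 3.** Posting a price for one good shows that $\Pr(X_j\ge t)\le1/t$. By independence,
$$\mathbb E\|X-\tilde X\|_1\le\sum_{i\ne j}\int_0^\infty\Pr(X_i>s)\Pr(X_j\ge\max\{s,H\})\,ds\le d^2\,\frac{2+\ln H}H\le C\varepsilon^2.$$
Take a mechanism earning at least $1-\varepsilon$ from $X$. Apply Lemma 1 with $\mathcal D=\mathbb R_+^d$, $x=x'=X$, $\hat x=\tilde X$ and $\delta=\varepsilon$. This gives a mechanism $(q,p)$ on $\mathbb R_+^d$ with $\mathbb E\,p(\tilde X)\ge1-C\varepsilon$. We keep it on $[0,H]^d$ and change it on each axis.

Fix $j$. Put $\sigma(t)=q_j(te_j)$, $\sigma_0=\sigma(H)$ and $p_0=p(He_j)$. For $y\in(\sigma_0,1]$, let $\tau(y)=\inf\{t\ge H:\sigma(t)\ge y\}\in[H,\infty]$. The function $\sigma$ is a subgradient of $t\mapsto u(te_j)$. Hence, for $t>H$,
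$$u(te_j)=\sigma_0t-p_0+\int_{\sigma_0}^1(t-\tau(y))_+\,dy,\qquad p(te_j)=p_0+\int_{\sigma_0}^{\sigma(t)}\tau\,dy\le p_0+\int_{\{\tau\le t\}}\tau\,dy.$$
Let $R(s)=s\Pr(\tilde X_j>H,\ \tilde X_j\ge s)\le1$, with $R(\infty)=0$. The expected payment in excess of $p_0$ on this part of the axis is at most $\int_{\sigma_0}^1R(\tau(y))\,dy$.

Split $(\sigma_0,1]$ into $m=\lceil1/\varepsilon\rceil$ equal blocks. In block $k$, choose $y_k$ at which $R\circ\tau$ is at least its average over the block. Set $\tau'=H$ on the first block and $\tau'=\tau(y_{k-1})$ on block $k\ge2$. (If $\sigma_0=1$, all these integrals are empty.) Then $H\le\tau'\le\tau$ and $\int R\circ\tau'\ge\int R\circ\tau-1/m$. For $t>H$, give type $te_j$ the option
$$\Big(\big(\sigma_0+|\{\tau'\le t\}|\big)e_j,\ \ p_0+\int_{\{\tau'\le t\}}\tau'\,dy\Big).$$
This uses at most $m+1$ options and loses at most $\varepsilon$ in revenue.

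It remains to check that we still have a mechanism. Type $te_j$ gets $\sigma_0t-p_0+\int(t-\tau')_+\,dy$, which is the best utility among the new options for its axis. This is at least $u(te_j)\ge0$, so the type prefers no old option. New options for other axes give it at most $0$. A type $x\in[0,H]^d$ gets at most $\sigma_0x_j-p_0\le u(x)$ from a new option for axis $j$, because $\tau'\ge H$. ∎

**Proof of Theorem 2.** Rescale so that $\mathrm{Rev}(X)=1$, and take the mechanism of Lemma 3. Put $J_1=[0,1]$ and $J_t=(t/2,t]$ for $t=2,4,\dots,H$. Consider a box $\prod_jJ_{t_j}$, and let $a\ge b$ be the two largest entries of $(t_1,\dots,t_d)$. By independence, the box has probability at most $4/(ab)$. Apply Lemma 2 to it with
$$\eta=\varepsilon\mu\sqrt a,\qquad\mu=b^{1/4}a^{-1/(4d)}.$$
Let $\mathcal D$ contain one type from each nonempty cell, and one type for each option used outside $[0,H]^d$.

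*Revenue.* Apply Lemma 1 with $x=\tilde X$, $\hat x=X$, $\delta=\varepsilon$, and $x'$ the representative of $x$. Outside $[0,H]^d$ we have $v=0$. In a box, the terms involving $v$ contribute an expected loss of at most
$$\frac4{ab}\,d\varepsilon a\big(\mu+\mu^2/4\big)\le5d\varepsilon\,a^{-1/(4d)}.$$
At most $(1+\log_2a)^d$ boxes share a given dyadic $a$, so these losses sum to at most $C\varepsilon$. Also $\mathbb E\|X-\tilde X\|_1/\varepsilon\le C\varepsilon$. Hence $\mathcal M_\varepsilon(\mathcal D)$ earns at least $1-C\varepsilon$.

*Size.* A box has at most $\prod_j\big(1+2\sqrt{t_j/a}/(\varepsilon\mu)\big)$ cells. Expand this product. A term with $k$ nonconstant factors, where $2\le k\le d$, is at most
$$2^d\varepsilon^{-d}\mu^{-k}\sqrt{b/a}=2^d\varepsilon^{-d}\,b^{1/2-k/4}a^{k/(4d)-1/2}\le2^d\varepsilon^{-d}a^{-1/4}.$$
Over all boxes, these terms sum to at most $C\varepsilon^{-d}$. The terms with $k\le1$ are at most $C\varepsilon^{-1}H^{1/8}\le C\varepsilon^{-11/8}$. There are at most $C\log^d(1/\varepsilon)$ boxes, so these terms sum to at most $C\varepsilon^{-2}$. The axes add at most $C/\varepsilon$ options. Rescaling $\varepsilon$ completes the proof. ∎

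### A.3 Revenue under the Hard Distribution

**Proof of Lemma 4.** Write $p=\sum_j(x_jq_j-u/d)$. On each line in direction $e_j$, we have $q_j=\partial_ju$ almost everywhere, and
$$(x_j\partial_ju-u/d)\,x_j^{-1-1/d}=\partial_j\big(x_j^{-1/d}u\big).$$
Integrating the $j$-th summand first in $x_j$ gives
$$\Pi=G(u)+\sum_j\int\Big\{\Big[\tfrac\alpha2q_j-\big(\tfrac\alpha d+2^{1/d}\big)u\Big]_{x_j=1/2}+\big[\beta q_j-\gamma u\big]_{x_j=1}\Big\}\,d\nu^{\otimes(d-1)}.\tag{3}$$

*Choice of the atom.* Let $\Gamma(s)=\sum_j\int u_s|_{x_j=1}\,d\nu^{\otimes(d-1)}$. The function $u_s$ vanishes at points of $B$ with a coordinate equal to $1/2$. Hence $\Gamma$ does not depend on $\alpha$. It is convex, symmetric, nondecreasing and $C$-Lipschitz. It therefore has a subgradient $\kappa\mathbf 1$ at $(1-w)\mathbf 1$, with $0\le\kappa\le C$. Define $\alpha$ and $\Pi_0$ by
$$\tfrac\alpha2\beta^{d-1}=\gamma\kappa+M\lambda,\qquad\Pi_0=d\beta\,\nu([\tfrac12,1])^{d-1}+(\gamma\kappa+M\lambda)\,d(1-w)-\gamma\,\Gamma((1-w)\mathbf 1).$$
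Since $M\lambda\le\gamma$, we have $\alpha\le C\gamma$. We take $\gamma$ small enough that $\alpha\le1$.

*Part (a).* Let $V_j=\mathbf 1-e_j/2$, and put
$$s_j=q_j(V_j),\qquad\rho=\max_ju(V_j),\qquad\Delta=\rho+\sum_j(1-s_j).$$
The option of $V_j$ shows that $u(x)\ge s_j(x_j-\frac12)-\sum_{i\ne j}y_i$. The right side is the $j$-th affine piece of $u_s$. Thus $u\ge u_s\ge u_*-\Delta$.

By convexity, $u\le\rho$ on $B\cap\{Y=\frac12\}=\mathrm{conv}(V_1,\dots,V_d)$. The function $u$ is nondecreasing and $1$-Lipschitz in the $\ell_1$ norm. Hence $u\le u_*+\rho$ on $B$, and $|u-u_*|\le\Delta$ follows.

Next consider $x\ne V_j$ with $x_j=1/2$. Some $i\ne j$ has $x_i<1$. For any such $i$,
$$\rho\ge u(V_i)\ge q(x)\cdot(V_i-x)\ge\tfrac12q_j(x)-(x_i-\tfrac12)q_i(x).$$
So $q_j(x)\le2\rho+q_i(x)\mathbf 1_{\{1/2<x_i<1\}}$. Moreover, $\int_{1/2}^1q_i\,dx_i\le u(V_j)\le\rho$ along every line in direction $e_i$ in this face. Summing over $i$ and $j$, these types contribute at most $C\alpha\rho$ to the terms $\frac\alpha2q_j$ in (3). We decrease $\gamma$ so that this is at most $\rho$.

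The types $V_j$ contribute $(\gamma\kappa+M\lambda)\sum_js_j$ to those terms. The terms with $u|_{x_j=1/2}$ contribute at most $-\beta^{d-1}\rho\le-2\rho$. On the upper faces, use $q_j\le1$ and $u\ge u_s$. Altogether,
$$\Pi\le G(u)+d\beta\,\nu([\tfrac12,1])^{d-1}+(\gamma\kappa+M\lambda)\sum_js_j-\gamma\,\Gamma(s)-\rho.$$
The subgradient inequality for $\Gamma$ now gives
$$\Pi\le G(u)+\Pi_0+M\lambda\sum_j(s_j-1+w)-\rho.$$
Since $M\lambda\le1$, part (a) follows.

*Part (b).* Choose Borel subgradients $q(x)\in[0,1]^d$ of $u$. Reset $q_j(x)=1$ whenever $x_j=1$. At $V_j$, use the slope of the $j$-th piece of $\bar u$. These vectors remain subgradients relative to $B$. Put $p=q\cdot x-u$. Since $u(\mathbf 1/2)=0$, we have $p\ge q\cdot\mathbf 1/2\ge0$, so this is a mechanism.

In (3), keep the terms $\frac\alpha2q_j$ only at the types $V_j$. This gives $\Pi\ge\Pi_0+G(u)$. For this mechanism $\rho=0$ and $\Delta=dw$, so the proof of (a) gives $|u-u_*|\le dw$. ∎

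**Proof of Lemma 5.** Two integrations by parts give
$$\int(x_j\partial_ju-u/d)\,\Xi''\,dx_j=\int W\,du_{jj},\qquad W=-x_j\Xi'+(1-\tfrac1d)\Xi.$$
On each line in direction $e_j$, the measure $u_{jj}$ has mass at most $1$. By (2), replacing $W$ by $-\lambda x_jZ\sin\theta$, and $g$ by $Z\cos\theta$ in the other coordinates, changes $G/\lambda$ by $O(1/L)$. In those coordinates, also multiply the density $x^{-1-1/d}$ by a smooth cutoff with values in $[0,1]$. We choose it supported in $[\frac12+r,1-r]$ and equal to $1$ on $[\frac12+2r,1-2r]$. This changes $G/\lambda$ by at most $Cr$.

Expand the product measure, and write sines and cosines as exponentials. We obtain at most $C$ terms of the form
$$\langle u_{jj},\phi\rangle,\qquad\phi=b(x)\,e^{\mathrm i\sigma\cdot x/\lambda}.$$
Each is an integral over a face of $B$ with a set $J\ni j$ of free coordinates. Here $\sigma\in\{0,\pm1\}^J$ and $\sigma_j\neq0$. The amplitude $b$ is smooth and supported in $[\frac12+r,1-r]^J$, with $|b|\le C$ and $|\nabla b|=O(1/h)$. On the face, every entry of the Hessian of $u$ has total variation at most $1$.

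We use the following fact. If a convex function is within $\Delta$ of an affine function on $[a-r,a'+r]$, then its second derivative has mass at most $4\Delta/r$ on $[a,a']$. Indeed, after subtracting the affine function, its one-sided slopes on $[a,a']$ lie in $[-2\Delta/r,2\Delta/r]$.

**Case 1:** $J=\{1,\dots,d\}$ and $\sigma=\pm\mathbf 1$. These terms sum to $T(u)$.

**Case 2:** $J$ is a proper subset and $\sigma=\pm\mathbf 1$ on $J$. Then $b$ is supported in $I^J$. If a fixed coordinate equals $1/2$, then $u_*=0$ on the face. Otherwise, even after moving $x_j$ by at most $r$ from a point of $I^J$, we have
$$Y\le(d-1)\Big(\frac1{2d}+\frac1{128d^2}\Big)+r<\frac12.$$
In both cases, $u_*$ is affine on the extended segments in direction $e_j$. By the fact, the term has absolute value at most $C\Delta/r$.

**Case 3:** $\sigma_k\ne\sigma_l$ for some $k,l\in J$. Put $v=e_k-e_l$, $\xi=\sigma_j/(\sigma\cdot v)$ and $\Psi=\lambda\phi/(\mathrm i\,\sigma\cdot v)$. Then $|\xi|\le1$, and
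$$\partial_v\Psi=\phi+O(1/L),\qquad\partial_j\Psi=\xi\phi+O(1/L).$$
Distributional derivatives commute, so $\langle u_{jj},\partial_v\Psi\rangle=\langle u_{jv},\partial_j\Psi\rangle$ and $\langle u_{jv},\partial_v\Psi\rangle=\langle u_{vv},\partial_j\Psi\rangle$. Hence
$$\langle u_{jj},\phi\rangle=\xi^2\langle u_{vv},\phi\rangle+O(1/L).$$
The function $u_*$ is constant in direction $v$. Every chord of $[\frac12+r,1-r]^J$ in that direction extends by $\pm rv$ within the face. By the fact, $|\langle u_{vv},\phi\rangle|\le C\Delta/r$. ∎

### A.4 Small Menus

**Proof of Lemma 6.** View $u$ as a maximum of $N+1$ affine functions on $\mathbb R^d$. The partition of $I$ splits $I^d$ into cubes $Q$ of side $h$, with centers $c_Q$. Fix $j$, and put $\phi_Q=x_j\Phi\mathbf 1_Q$. This function is smooth, with $|\phi_Q|\le1$ and $|\partial_{jj}\phi_Q|\le C_{A,L}h^{-2}$. We must bound $\sum_Q|\langle u_{jj},\phi_Q\rangle|$.

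*Step 1: local curvature.* Put
$$D_Q=\frac1h\sum_k\big[u(c_Q+4dhe_k)+u(c_Q-4dhe_k)-2u(c_Q)\big].$$
Each bracket is at most $4dh$ times the mass of the second derivative of $u$ along the corresponding segment. In a row of cubes, these segments overlap at most $C$ times. The total mass on the line is at most $1$, and there are at most $h^{1-d}$ rows in each direction. Hence
$$\sum_Qh^{d-1}D_Q\le C.\tag{4}$$

Subtract from $u$ a supporting affine function at $c_Q$. The result lies in $[0,hD_Q]$ on the convex hull of the points $c_Q\pm4dhe_k$. This hull contains the ball of radius $4\sqrt d\,h$ about $c_Q$. So any two subgradients of $u$ on the concentric ball $B_Q$ of radius $3\sqrt d\,h$ differ by at most $2D_Q$. Consequently,
$$u_{jj}(B_Q)\le Ch^{d-1}D_Q,\qquad0\le u-\ell\le ChD_Q\ \text{ on }B_Q,\tag{5}$$
where $\ell$ is any supporting affine function at a point of $Q$. In particular, we may discard cubes with $D_Q=0$.

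Call a remaining cube *flat* if there are $x_0\in Q$ and a unit vector $v$ with
$$u(x_0+Khv)+u(x_0-Khv)-2u(x_0)\le hD_Q.$$
Otherwise call it *curved*.

*Step 2: flat cubes.* Let $\tilde u=u-\ell$, where $\ell$ supports $u$ at $x_0$. Then $0\le\tilde u(x_0\pm Khv)\le hD_Q$. For $t\in[0,h]$ and $\mu=t/(Kh)\le1/2$, we have
$$x\pm tv=(1-2\mu)x+\mu(2x-x_0)+\mu(x_0\pm Khv).$$
If $x$ is within distance $h$ of $Q$, then $2x-x_0\in B_Q$. Convexity and (5) give $\tilde u(x\pm tv)\le\tilde u(x)+ChD_Q/K$. Using both signs,
$$|\tilde u(x+tv)-\tilde u(x)|\le ChD_Q/K\qquad(x\in Q,\ 0\le t\le h).$$
Put $\bar\phi(x)=h^{-1}\int_0^h\phi_Q(x-tv)\,dt$. Then
$$|\langle u_{jj},\phi_Q-\bar\phi\rangle|=\Big|\int\partial_{jj}\phi_Q(x)\,\frac1h\int_0^h\big[\tilde u(x)-\tilde u(x+tv)\big]\,dt\,dx\Big|\le\frac{C_{A,L}}K\,h^{d-1}D_Q.$$

Van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2) states that if $f$ is real and smooth with $|f''|\ge\Lambda>0$ on $[a,b]$, and $\psi$ is smooth, then
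$$\Big|\int_a^be^{\mathrm if}\psi\Big|\le8\Lambda^{-1/2}\Big(|\psi(b)|+\int_a^b|\psi'|\Big).$$
Inside $Q$, the second derivative of $\Theta$ in any unit direction equals $2A/h^2$. The amplitude $x_j\prod_kZ(x_k)$ is bounded by $1$ and has gradient at most $C/h$. Thus $|\bar\phi|\le C/\sqrt A$. Since $\bar\phi$ is supported in $B_Q$, (5) gives $|\langle u_{jj},\bar\phi\rangle|\le Ch^{d-1}D_Q/\sqrt A$. By (4), the flat cubes contribute at most $C/\sqrt A+C_{A,L}/K$.

*Step 3: curved cubes use many slopes.* Let $Q$ be curved. Put $\tilde u(z)=(u-\ell)(c_Q+z)$, where $\ell$ supports $u$ at $c_Q$. By convexity, $\tilde u(z)+\tilde u(-z)>hD_Q$ whenever $|z|\ge Kh$.

Let $S$ be the sphere $|z|=(d+1)Kh$. Suppose $0=\sum_{i=0}^d\mu_iz_i$ is a convex combination of points of $S$, ordered so that $\mu_0\ge1/(d+1)$. Since $\tilde u(0)=0$, convexity gives
$$\sum_i\mu_i\tilde u(z_i)\ge\tilde u(\mu_0z_0)+\tilde u(-\mu_0z_0)>hD_Q.$$
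By Carathéodory's theorem, the convex envelope of $\tilde u|_S$ is at least $hD_Q$ at $0$. So there is an affine function $\ell'$ with $\ell'\le\tilde u$ on $S$ and $\ell'(0)\ge hD_Q$.

If $|\xi|<D_Q/((d+1)K)$, then $\tilde u(z)-\ell'(z)-\xi\cdot z$ is smaller at $0$ than anywhere on $S$. It therefore has a minimum inside $S$. Hence the subgradients of $u$ at points within distance $(d+1)Kh$ of $c_Q$ cover a ball of radius $D_Q/((d+1)K)$.

All subgradients lie in $[0,1]^d$. Almost every vector is a subgradient at no more than one point, because the convex conjugate of $u$ is differentiable almost everywhere on its domain. Each point is within distance $(d+1)Kh$ of at most $CK^d$ centers. Comparing volumes yields
$$\sum_{Q\text{ curved}}D_Q^d\le CK^{2d}.\tag{6}$$

*Step 4: curved cubes are few.* Cover $B$ by at most $N+1$ convex polytopes with disjoint interiors, on each of which $u$ is affine. Call a point *good* if it is the midpoint of a segment of length $2Kh$ inside one of them. A curved cube contains no good point.

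Let $P$ be one of the polytopes, with diameter $a\ge|P|^{1/d}$. Suppose $\mu=2Kh/a<1$, and let $z$ be the midpoint of a diameter. Then every point of $\mu z+(1-\mu)P$ is good. The other points of $P$ have volume at most $d\mu|P|\le2dKh\,|P|^{1-1/d}$. This bound also holds trivially if $\mu\ge1$. By concavity, the number $n_c$ of curved cubes satisfies
$$n_ch^d\le2dKh\,(N+1)^{1/d}.$$
By (5), Hölder's inequality and (6), the curved cubes contribute at most
$$C\sum_{Q\text{ curved}}h^{d-1}D_Q\le C(n_ch^d)^{1-1/d}\Big(\sum_{Q\text{ curved}}D_Q^d\Big)^{1/d}\le C_K\big(h(N+1)^{1/d}\big)^{1-1/d}.$$
Summing over $j$ completes the proof. ∎

### A.5 Large Menus

**Proof of Lemma 7.** Assume $w\le1/6$. Put $m_0=1/(8d^2)$, and define on $B$
$$m=\max_jy_j-\frac Yd\ge0,\qquad z=\frac1w\Big[\frac{1-w}2-\Big(1-\frac wd\Big)Y\Big].$$
Then $\bar u=w(z+m)_+$. Define
$$\psi=w\Big[\frac z2+\frac14\sqrt{m_0^2+z^2}+\frac{m_0|x|^2}{8d}\Big].$$
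The function $z$ is affine, so $\psi$ is smooth and convex. Its partial derivatives on $B$ lie in $[1/5,4/5]$.

*On $\partial B$ we have $\psi<\bar u$.* We first show that $m+|z+m|\ge2m_0$ there. This is clear if $|z+m|\ge1$. Otherwise $|Y-\frac12|\le3w/2\le\frac14$. If some $y_i=0$, then $m\ge Y/(d(d-1))\ge2m_0$. If some $y_i=\frac12$, then $m\ge\frac12-\frac38\ge2m_0$.

Now use $(z+m)_+=\frac12(z+m+|z+m|)$ and $|z|\le|z+m|+m$. On $\partial B$ these give
$$\frac{\psi-\bar u}w\le\frac{3m_0}8-\frac{m+|z+m|}4<0.$$

*On a slab we have $\psi>\bar u$.* Let $U$ be the set of interior points of $I^d$ with $|z|<m_0/16$. On $I^d$ we have $m\le|I|=m_0/8$. Hence, on $U$,
$$\frac{\psi-\bar u}w\ge\frac{m_0}4-m-\frac{|z|}2\ge\frac{3m_0}{32},\qquad\nabla^2\psi\succeq\frac1w\mathbf 1\mathbf 1^T+\frac{wm_0}{4d}\,\mathrm{Id}.\tag{7}$$
The Hessian bound follows by differentiation, using $m_0\le1/32$. The hyperplane $z=0$ passes within distance $Cw$ of the center of $I^d$. So for $w\le w_0(d)$ there is $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\int\chi\ge cw$. We fix $\chi$ depending only on $d$ and $w$.

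*Adding the oscillation.* The function $u^0=\max\{\bar u,\psi\}$ does not depend on $\varphi$. Switching the phase changes the sign of $\Phi$, so we can choose $\varphi$ with $T(u^0)\ge0$. Put $\omega=\lambda^2\chi\Phi/w$. Then
$$\omega=O(\lambda^2),\qquad\nabla\omega=O(\lambda),\qquad\nabla^2\omega=-\frac{\chi\Phi}w\,\mathbf 1\mathbf 1^T+O(1/L).$$
Recall that $\lambda\le1/L$ and $|\chi\Phi|\le1$. For large $L$, (7) shows that $\psi+\omega$ is convex on $B$ and exceeds $\bar u$ on $U$. Its gradient lies in $[0,1]^d$, so it extends to $\mathbb R^d$ as the supremum of its tangent planes. Therefore
$$u=\max\{\bar u,\psi+\omega\}=u^0+\omega$$
is admissible, is at least $\bar u$, and equals $\bar u$ on $\partial B$.

Since $\sum_jx_j\ge1$ on $B$,
$$T(u)\ge T(\omega)\ge\frac{2^{1-d}}w\int\chi\Phi^2\,dx-O(1/L).$$
Write $\Phi^2=\frac12(1-\cos2\Theta)\prod_kZ(x_k)^2$. One integration by parts against $e^{2\mathrm ix_1/\lambda}$ shows that the cosine term contributes $O(1/L)$. As $n\to\infty$, the integral of the other term tends to $\frac12(\int\zeta^2)^d\int\chi$, independently of $L$. Since $\int\chi\ge cw$, we obtain $T(u)\ge c_0$ with $c_0>0$ depending only on $d$. ∎

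### A.6 The Lower Bound

**Proof of Theorem 3.** Put $\delta=c_0/20$, and let $C$ be a constant valid in Lemmas 5 and 6. Choose, in this order:

1. $A\ge1$ with $C/\sqrt A\le\delta$;
2. $r\le1/(4d)$ with $Cr\le\delta$, and then $M=C/r$;
3. $w\le w_0$ with $Mdw\le\delta$;
4. $L$ so large that $|g|\le1$, Lemma 7 applies, and the error $O(1/L)$ in Lemma 5 is at most $\delta$;
5. $K\ge2$ with $C_{A,L}/K\le\delta$, and then $c_1>0$ with $C_Kc_1^{1-1/d}\le\delta$.

These numbers depend only on $d$. Let $n$ be large enough for Lemma 7 and for $M\lambda\le\gamma$. Choose $\varphi$ by Lemma 7, and then $\alpha$ by Lemma 4.

If $N+1\le(c_1/h)^d$, then Lemmas 4(a), 5 and 6 show that every menu of size at most $N$ satisfies
$$\frac{\Pi-\Pi_0}\lambda\le M(dw-\Delta)+Cr+\frac{C\Delta}r+\delta+3\delta\le6\delta.$$
By Lemmas 4(b), 5 and 7, some mechanism satisfies
$$\frac{\Pi-\Pi_0}\lambda\ge c_0-Cr-\frac{Cdw}r-\delta\ge17\delta.$$
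The measure $\nu$ has mass at most $2d+3$, and $\lambda=1/(64d^2Ln)$. After normalizing, we get $\mathrm{Rev}(X)-\mathrm{Rev}_N(X)\ge c_2/n$ whenever $N+1\le(64d^2c_1n)^d$, where $c_2>0$ depends only on $d$. Take $n=\lfloor c_2/(2\varepsilon)\rfloor$. ∎

**Proof of Theorem 1.** For values in $[0,1]$ we have $\mathrm{Rev}(X)\le d$. Hence Theorem 2, applied with $\varepsilon/d$, gives the additive upper bound. Theorem 3, applied with $d\varepsilon$, gives the multiplicative lower bound. The other two bounds are Theorems 2 and 3 themselves.

Finally, let $X$ be as in Theorem 3, and let $\delta\in(0,1)$. There is a coupled $X'$ with i.i.d. coordinates, having a smooth positive density on $[0,1]$, such that $\mathbb E\|X-X'\|_1\le\delta^2$. Apply Lemma 1 in both directions, with $\mathcal D=\Omega=[0,1]^d$ and $x'=x$. Discounting does not increase the menu size. So both $\mathrm{Rev}$ and $\mathrm{Rev}_N$ change by at most $(d+1)\delta$. For $\delta=\varepsilon/(4(d+1))$, a gap larger than $\varepsilon/2$ remains. ∎
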